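\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Crit}{\mathcal{C}}
\newcommand{\Nor}{\mathcal{N}}

\title{Convergence of SGD for Non-Smooth Neural Networks\\ on the Exact Sliced Wasserstein Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative networks are often fitted in Sliced Wasserstein (SW) distance by Stochastic Gradient Descent (SGD) on minibatches. \citet{tanguy} showed that the trajectories approach sub-gradient flows and, for discrete measures and the order $p=2$, critical points. Both results concern the expected minibatch loss, which is a biased substitute for the SW distance. We prove them for the SW distance itself, for every $p>1$, for arbitrary input and data laws under $p$-th moment assumptions, and for non-smooth networks such as ReLU networks. The step may tend to zero and the batch size to infinity at unrelated speeds. Under a slightly stronger moment assumption, a randomised batch of mean size three also suffices. The key estimate is that the minibatch loss converges to the exact loss in Lipschitz norm. For bounded data and batch size $n$, the rate is $n^{-\min(1,p-1)/2}$ in every dimension, and this exponent is optimal. At $p=1$, the estimate and the approximation of the exact flow both fail.
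\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Sliced Optimal Transport in Generative Modelling}

A generative network $T_u=T(u,\cdot)$ with parameters $u\in\R^{d_u}$ turns an input law $\mu$ on $\R^{d_x}$, usually Gaussian, into a law $T_u\#\mu$ on $\R^{d_y}$. Training should bring this law close to a data law $\nu$, and the Wasserstein distance $\W_p$ is a natural measure of the gap. It is explicit on the real line: if $\rho,\rho'$ have quantile functions $Q,Q'$, then
\begin{equation}\label{eq:quantile}
\W_p^p(\rho,\rho')=\int_0^1|Q(s)-Q'(s)|^p\dd s,
\end{equation}
and $\W_1$ is also the $L^1$ distance between the distribution functions \citep{bobkov}. The Sliced Wasserstein distance \citep{rabin} averages \eqref{eq:quantile} over the projections $P_\theta:y\mapsto\theta^\top y$, where $\theta$ follows the uniform law $\sigma$ on the unit sphere of $\R^{d_y}$. The function to be minimised is therefore the \emph{exact loss}
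\[
F_\infty(u):=\SW_p^p(T_u\#\mu,\nu)=\int\W_p^p(P_\theta\#T_u\#\mu,\,P_\theta\#\nu)\dd\sigma(\theta).
\]

\subsection{The Minibatch Loss as a Substitute}

An SGD step draws $X\sim\mu^{\otimes n}$, $Y\sim\nu^{\otimes n}$ and a direction, sorts the projected points, and differentiates. With $\gamma_X,\gamma_Y$ denoting the empirical measures, it follows on average the gradient of the \emph{minibatch loss}
\[
F_n(u):=\E\,\SW_p^p(T_u\#\gamma_X,\gamma_Y).
\]
The two losses can have different minimisers, even if the network is able to reproduce $\nu$ exactly. The values of $F_n$ converge to those of $F_\infty$, but this gives no control of derivatives, flows or critical points.

\subsection{Related Works}

Our starting point is \citet{tanguy}, who applies the theory of constant-step SGD of \citet{bianchi} to $F_n$, with $n$ fixed. Theorem~1 of that paper compares the interpolated trajectories with the sub-gradient flows of $F_n$, for compactly supported measures and globally Lipschitz networks. Its Theorem~2 shows that noised projected SGD ends up near the critical points of $F_n$, if $p=2$ and both $\mu$ and $\nu$ have finite support. Non-discrete inputs and other orders are left open there. The missing property is path differentiability in the sense of \citet{bp}, and \citet{blp} proved that it is preserved by integration. At fixed $n$, the two extensions can thus be assembled from existing tools. We include them, but our contribution concerns $F_\infty$.

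The bias of Wasserstein sample gradients was pointed out by \citet{bellemare}. Minibatch transport losses were studied by \citet{fatras}, who computed the averaged plan between one-dimensional point clouds in terms of ranks, and \citet{nadjahi} bounded the sampling error of the values of SW.

The closest result on derivatives is due to \citet{le}. It shows that the sub-differentials of empirical transport losses, sliced ones included, converge graphically to that of the population loss. This convergence is qualitative, and it requires a continuously differentiable model and cost. The same paper gives counterexamples which combine ReLU with $p=1$, and suggests that its smoothness assumptions are close to necessary. We study the \emph{expected} minibatch loss, which is the one that drives SGD, and find that for it only the smoothness of the cost matters.

\subsection{Contributions}

\paragraph{A Sharp Uniform Bound on the Bias} For $p>1$, the local Lipschitz constants of $F_n-F_\infty$ tend to zero (Theorem~\ref{thm:bias}). The Clarke differentials of the two losses are then uniformly close at the same point, although the network is only Lipschitz. For $p=2$, an $L$-Lipschitz network and data of norm at most $R_y$, the bound is $2\sqrt2\,LR_y/\sqrt n$.

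\paragraph{Convergence of SGD on the Exact Loss} Theorems~\ref{thm:flow} and~\ref{thm:long} give the two conclusions of \citet{tanguy} with $F_\infty$ in place of $F_n$. They cover all $p>1$, Gaussian inputs, unbounded data and ReLU networks without cut-off. The batch size may grow arbitrarily slowly as the step decreases. With the unbiased gradient of Proposition~\ref{prop:unbiased}, its mean need not grow at all. For smooth networks, Theorem~\ref{thm:rate} adds a finite-time bound.

\paragraph{Optimality} The exponent in Theorem~\ref{thm:bias} cannot be improved for any $p>1$. For $p=1$, SGD can be stopped at a point which is not critical for $F_\infty$, however large the batch (Section~\ref{sec:sharp}).

\section{Stochastic Gradient Descent on SW Minibatches}\label{sec:setting}

We fix $p\in[1,\infty)$ and write $c(s):=|s|^p$, with $c'(0):=0$. The Euclidean norm is $|\cdot|$, the open ball is $B(0,R)$, the closed ball is $B_r$, and $B_\infty:=\R^{d_u}$.

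For a locally Lipschitz function $g$, the Clarke differential $\partial_Cg(u)$ is the non-empty convex compact set with support function
\[
g^\circ(u;\xi):=\limsup_{u'\to u,\ s\downarrow0}\frac{g(u'+s\xi)-g(u')}{s}.
\]
We use the following facts from \citet[Chapter~2]{clarke}. The function $g^\circ$ is upper semi-continuous. The set $\partial_Cg(u)$ contains $\nabla g(u)$ when the latter exists, and its elements are bounded in norm by any local Lipschitz constant. Finally, $\partial_C(g+h)\subset\partial_Cg+\partial_Ch$.

The function $g$ is \emph{path differentiable} if, for every absolutely continuous curve $\gamma$ and almost every $s$,
\begin{equation}\label{eq:chain}
(g\circ\gamma)'(s)=\langle v,\dot\gamma(s)\rangle\quad\text{for all }v\in\partial_Cg(\gamma(s)).
\end{equation}
For vector-valued maps this is required of each coordinate. Convex, concave and $C^1$ functions are path differentiable, and so are compositions of path differentiable maps \citep{bp}.

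The next two assumptions hold throughout. Appendix~\ref{app:nn} checks them for the usual networks.

\begin{assumption}\label{ass:lip}
The law $\nu$ has a finite $p$-th moment, $T$ is Borel, and $T(0,\cdot)\in L^p(\mu)$. For every $R>0$ there is a function $\ell_R\in L^p(\mu)$ such that each $T(\cdot,x)$ is $\ell_R(x)$-Lipschitz on $B(0,R)$.
\end{assumption}

\begin{assumption}\label{ass:path}
Each $T(\cdot,x)$ is path differentiable.
\end{assumption}

Let $J(u,x)$ be a Borel map which, for each $x$, equals the Jacobian of $T(\cdot,x)$ at almost every $u$, and whose operator norm is at most $\ell_R(x)$ for $|u|<R$. One may take the Jacobian where it exists and zero elsewhere. For $z=(X,Y,\theta)\sim\mu^{\otimes n}\otimes\nu^{\otimes n}\otimes\sigma$, the sample loss is a minimum over permutations:
\[
f_n(u,z):=\min_{\tau}f^\tau(u,z),\qquad f^\tau(u,z):=\frac1n\sum_{k=1}^nc\big(\theta^\top T(u,x_k)-\theta^\top y_{\tau(k)}\big),
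\]
and $F_n(u)=\E f_n(u,z)$. The minimum is attained by the permutation $\tau$ which matches projected points of equal rank, ties being broken by index. With this $\tau$, the sample gradient is
\begin{equation}\label{eq:phi}
\varphi_n(u,z):=\frac1n\sum_{k=1}^nc'\big(\theta^\top T(u,x_k)-\theta^\top y_{\tau(k)}\big)\,J(u,x_k)^\top\theta .
\end{equation}
We call the arguments of $c$ and $c'$ the \emph{residuals}.

\begin{prop}\label{prop:basic}
Let $R>0$. There is a uniformly integrable sequence $(G_n(z))_{n\ge1}$ such that, on $B(0,R)$, $|\varphi_n(\cdot,z)|\le G_n(z)$ and $f_n(\cdot,z)$ is $G_n(z)$-Lipschitz. The losses $F_n$ and $F_\infty$ are locally Lipschitz, and $\E\varphi_n(u,z)=\nabla F_n(u)$ for almost every $u$.
\end{prop}

\begin{proof}
For $|u|<R$ we have $|T(u,x)|\le|T(0,x)|+R\ell_R(x)$. By Young's inequality, there is $C=C(p,R)$ such that
\[
|\varphi_n(u,z)|\le G_n(z):=\frac Cn\sum_{k=1}^n\big(\ell_R(x_k)^p+|T(0,x_k)|^p+|y_k|^p\big).
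\]
These averages of i.i.d.\ integrable variables are uniformly integrable.

Fix $z$. At almost every $u$, the locally Lipschitz function $f_n(\cdot,z)$ is differentiable, each $T(\cdot,x_k)$ has Jacobian $J(u,x_k)$, and every residual which vanishes at $u$ has zero gradient there. The last point holds because the gradient of a Lipschitz function is zero almost everywhere on a level set. At such a point the chain rule applies to each $f^\tau$, even if $p=1$. For the optimal $\tau$, the function $f^\tau-f_n\ge0$ vanishes at $u$, so $\nabla f_n=\nabla f^\tau=\varphi_n$ there.

This gives the Lipschitz bounds on $f_n$ and $F_n$. Fubini's theorem and dominated convergence then give $\E\varphi_n=\nabla F_n$ almost everywhere. Lastly, $F_\infty^{1/p}$ is $\|\ell_R\|_{L^p(\mu)}$-Lipschitz on $B(0,R)$, by the triangle inequality for $\SW_p$.
\end{proof}

In particular, the Borel set
\[
\G:=\{u:\ \E\varphi_n(u,z)\in\partial_CF_n(u)\text{ for every integer }n\ge1\}
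\]
has full Lebesgue measure.

Let $\alpha>0$ be a step, $a\ge0$ a noise level, $r\in(0,\infty]$ a radius, and $\pi_r$ the projection onto $B_r$. We study the scheme
\begin{equation}\label{eq:sgd}
u^{(t+1)}=\pi_r\big(u^{(t)}-\alpha\varphi_n(u^{(t)},z^{(t+1)})+\alpha a\,\varepsilon^{(t+1)}\big),\qquad u^{(0)}\in B_r .
\end{equation}
The initial point and all draws are independent. The $\varepsilon^{(t)}$ share a law which is integrable, centred and absolutely continuous. Plain SGD is the case $a=0$, $r=\infty$, and noised projected SGD is the case $a>0$, $r<\infty$.

\section{Comparison of the Minibatch and Exact Losses}\label{sec:bias}

\subsection{Convergence in Lipschitz Norm}

The bias will be controlled by the sampling error of the data alone,
\[
\omega_n:=\big(\E\,\SW_p^p(\gamma_Y,\nu)\big)^{1/p},\qquad Y\sim\nu^{\otimes n}.
\]
For every $\lambda>0$, we have
\begin{equation}\label{eq:omega}
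\omega_n\le2\Big(\int_{|y|>\lambda}|y|^p\dd\nu\Big)^{1/p}+2\lambda\,n^{-1/(2p)} .
\end{equation}
To see this, clip the projected law and its empirical measure to $[-\lambda,\lambda]$. By the triangle inequality, this costs at most the first term. On that interval $\W_p^p\le(2\lambda)^{p-1}\W_1$, and $\E\W_1\le\lambda/\sqrt n$ because an empirical distribution function has variance at most $1/(4n)$. This proves \eqref{eq:omega}, and hence $\omega_n\to0$.

For $p>1$ put $\kappa:=\min(1,p-1)$. Let $C_p:=p2^{2-p}$ if $p\le2$, and $C_p:=p(p-1)$ if $p\ge2$. Then
\begin{equation}\label{eq:holder}
|c'(s)-c'(s')|\le C_p\max(|s|,|s'|)^{p-1-\kappa}\,|s-s'|^\kappa .
\end{equation}
For $p\le2$ this is the H\"older continuity of the signed power, and for $p\ge2$ it is the mean value theorem.

\begin{theorem}\label{thm:bias}
Let $p>1$ and $R>0$, and let $\beta_n(R)$ be the Lipschitz constant of $F_n-F_\infty$ on $B(0,R)$.
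\begin{itemize}
\item[i)] With $D:=2\sup_{|u|<R}\|T_u\|_{L^p(\mu)}+2(\int|y|^p\dd\nu)^{1/p}$,
\[
\beta_n(R)\le b_n(R):=C_p\,D^{p-1-\kappa}\,\|\ell_R\|_{L^p(\mu)}\,(2\omega_n)^\kappa\xrightarrow[n\to\infty]{}0 .
\]
\item[ii)] Suppose that $\nu$ is supported in $\{|y|\le R_y\}$, and that $\mu$-almost everywhere $\ell_R\le L$ and $\sup_{|u|<R}|T_u|\le R_T$. Then
\[
\beta_n(R)\le C_p\,(R_T+R_y)^{p-1-\kappa}\,L\,\big(R_y\sqrt{2/n}\big)^\kappa .
\]
For $p\le2$, the bound on $|T_u|$ is not needed.
\end{itemize}
For every $|u|<R$, the Hausdorff distance between $\partial_CF_n(u)$ and $\partial_CF_\infty(u)$ is at most $\beta_n(R)$.
\end{theorem}

\begin{proof}
We write both losses on one probability space, in such a way that their difference lies in a variable which does not depend on $u$. The representation of sorted samples by uniform order statistics is classical \citep{bobkov}.

Let $U_{(1)}\le\dots\le U_{(n)}$ and $V_{(1)}\le\dots\le V_{(n)}$ be two sorted uniform samples on $(0,1)$. Let $I$ be uniform on $\{1,\dots,n\}$ and $\theta\sim\sigma$, these four objects being independent. Both $U:=U_{(I)}$ and $V:=V_{(I)}$ are uniform on $(0,1)$. Let $Q_{\theta,u}$ and $Q_\theta$ be the quantile functions of $P_\theta\#T_u\#\mu$ and $P_\theta\#\nu$, and set
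\[
A_u:=Q_{\theta,u}(U),\qquad B:=Q_\theta(U),\qquad B':=Q_\theta(V).
\]
Given $\theta$, the lists $(Q_{\theta,u}(U_{(k)}))_k$ and $(Q_\theta(V_{(k)}))_k$ are independent sorted $n$-samples of the two projected laws. Together with \eqref{eq:quantile}, this yields
\begin{equation}\label{eq:rep}
F_n(u)=\E\,c(A_u-B'),\qquad F_\infty(u)=\E\,c(A_u-B).
\end{equation}
Take $u,u'\in B(0,R)$ and let $M:=\max(|A_u|,|A_{u'}|)+\max(|B|,|B'|)$. We integrate the derivative of $s\mapsto c(s-B')-c(s-B)$ between $A_{u'}$ and $A_u$, and apply \eqref{eq:holder}:
\begin{equation}\label{eq:four}
\big|(F_n-F_\infty)(u)-(F_n-F_\infty)(u')\big|\le C_p\,\E\big[M^{p-1-\kappa}\,|A_u-A_{u'}|\,|B-B'|^\kappa\big].
\end{equation}

We have $\|M\|_p\le D$. By \eqref{eq:quantile},
\[
\|A_u-A_{u'}\|_p=\SW_p(T_u\#\mu,T_{u'}\#\mu)\le\|\ell_R\|_{L^p(\mu)}|u-u'| .
\]
The average of $|B-B'|^p$ over $I$ is the cost $\W_p^p$ between the empirical measures of two $n$-samples of $P_\theta\#\nu$, so $\|B-B'\|_p\le2\omega_n$. The three exponents in \eqref{eq:four} add up to $p$, and H\"older's inequality proves i).

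Under the hypotheses of ii), $M\le R_T+R_y$. The variables $\theta^\top T_u(x)$ and $\theta^\top T_{u'}(x)$ differ by at most $L|u-u'|$, hence so do their quantiles $A_u$ and $A_{u'}$. The difference of two independent empirical distribution functions is centred, has variance at most $1/(2n)$, and vanishes outside $[-R_y,R_y]$. Thus $\E|B-B'|\le R_y\sqrt{2/n}$, and ii) follows from \eqref{eq:four} and Jensen's inequality.

The last claim is the sum rule, applied to $F_n=F_\infty+(F_n-F_\infty)$ and to $F_\infty=F_n+(F_\infty-F_n)$.
\end{proof}

\subsection{Path Differentiability}

The exact loss is not defined as the expectation of a sample loss, so the integration theorem of \citet{blp} does not apply to it directly. We recall their argument for $F_n$, then transfer the conclusion by Theorem~\ref{thm:bias}.

\begin{prop}\label{prop:path}
Each $F_n$ is path differentiable. If $p>1$, so is $F_\infty$.
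\end{prop}

\begin{proof}
For a locally Lipschitz $g$, the numbers $\langle v,\xi\rangle$ with $v\in\partial_Cg(u)$ form the interval $[-g^\circ(u;-\xi),g^\circ(u;\xi)]$. Denote its length by $w_g(u;\xi)$. Along an absolutely continuous curve $\gamma$, the interval associated with $(\gamma(s),\dot\gamma(s))$ contains $(g\circ\gamma)'(s)$ for almost every $s$. Hence \eqref{eq:chain} is equivalent to $w_g(\gamma;\dot\gamma)=0$ almost everywhere.

Each $f_n(\cdot,z)$ is path differentiable, being composed of the $T(\cdot,x_k)$, convex functions and a finite minimum. Fatou's lemma and Proposition~\ref{prop:basic} give $w_{F_n}(u;\xi)\le\E\,w_{f_n(\cdot,z)}(u;\xi)$. The integrand is jointly Borel, since the upper limits may be taken along rational points. By Fubini's theorem, $w_{F_n}(\gamma;\dot\gamma)=0$ almost everywhere.

If $p>1$, then $w_{F_\infty}(u;\xi)\le w_{F_n}(u;\xi)+2\beta_n(R)|\xi|$ for $|u|<R$. Letting $n\to\infty$ concludes.
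\end{proof}

\subsection{An Unbiased Gradient for the Exact Loss}

A similar estimate holds for the sample gradients themselves. It allows us to remove the bias by the randomised multilevel method of \citet{rhee} and \citet{blanchet}. A truncated form of this method was used for robust risks by \citet{levy}.

\begin{assumption}\label{ass:moment}
We have $p>1$, and $\nu$ has a finite moment of some order larger than $p$.
\end{assumption}

Draw a level $N\ge0$ with $\P(N=k)=q_k:=3\cdot4^{-(k+1)}$, and put $n:=2^N$. Given $N$, draw independently batches $X,Y$ of size $2n$, a direction $\theta$, and a uniformly distributed $n$-element subset $H$ of $\{1,\dots,2n\}$. Let $z$ collect these draws, and let $X_H,Y_H$ be the sub-batches, kept in their original order. Define
\begin{align*}
\Delta_N&:=\varphi_{2n}(u,X,Y,\theta)-\tfrac12\varphi_n(u,X_H,Y_H,\theta)-\tfrac12\varphi_n(u,X_{H^c},Y_{H^c},\theta),\\
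\varphi_\infty(u,z)&:=\varphi_1(u,x_1,y_1,\theta)+\Delta_N/q_N .
\end{align*}
The mean batch size is $\sum_kq_k2^{k+1}=3$. This gives a meaning to \eqref{eq:sgd} for $n=\infty$.

\begin{prop}\label{prop:unbiased}
Under Assumption~\ref{ass:moment}, the family $(\varphi_\infty(u,z))_{|u|<R}$ is uniformly integrable for each $R$. Moreover, $\E\varphi_\infty(u,z)\in\partial_CF_\infty(u)$ for every $u\in\G$.
\end{prop}

\begin{proof}
Fix $|u|<R$ and a level $k$, and let $n=2^k$. For $1\le i\le2n$, let $A_i:=\theta^\top T(u,x_i)$. Let $B_i$ be the projected data point matched with $A_i$ in the full batch, and $B_i'$ the one matched with it inside its own half. By \eqref{eq:phi},
\begin{equation}\label{eq:delta}
|\Delta_k|\le\frac1{2n}\sum_{i=1}^{2n}\ell_R(x_i)\,\big|c'(A_i-B_i)-c'(A_i-B_i')\big| .
\end{equation}
Both $(B_i)_{i\in H}$ and $(B_i')_{i\in H}$ are non-decreasing in the rank of $A_i$. Therefore $\frac1n\sum_{i\in H}|B_i-B_i'|^p$ is the cost $\W_p^p$ between their empirical measures.

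Given $\theta$, each of these measures is distributed as the empirical measure of an $n$-sample of $P_\theta\#\nu$. This is clear for the second one. For the first one, the ranks of $(A_i)_{i\in H}$ in the full batch form a uniform $n$-element subset independent of $Y$, so they select a uniformly random half of the projected data.

The same holds for $H^c$. With $I$ uniform on $\{1,\dots,2n\}$, the triangle inequality gives $\|B_I-B_I'\|_p\le2\omega_n$. We also have $\||A_I|+\max(|B_I|,|B_I'|)\|_p\le D$. Applying \eqref{eq:holder} and H\"older's inequality to \eqref{eq:delta}, we obtain $\E|\Delta_k|\le b_{2^k}(R)$.

By \eqref{eq:omega} with $\lambda=n^{1/(4p)}$ and Assumption~\ref{ass:moment}, $\omega_n$ is bounded by a multiple of a negative power of $n$. Hence, uniformly in $u$,
\[
\E\big[|\Delta_N/q_N|\,\mathbf 1_{N>m}\big]\le\sum_{k>m}b_{2^k}(R)\xrightarrow[m\to\infty]{}0 .
\]
For fixed $m$, the rest of $\varphi_\infty$ is dominated by an integrable variable independent of $u$, by Proposition~\ref{prop:basic}. This proves uniform integrability.

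Finally, $\E\Delta_k=\E\varphi_{2^{k+1}}-\E\varphi_{2^k}$, so $\E\varphi_\infty=\lim_k\E\varphi_{2^k}$. For $u\in\G$, Theorem~\ref{thm:bias} places this limit in the closed set $\partial_CF_\infty(u)$.
\end{proof}

\section{Convergence of Interpolated Trajectories to the Exact Flow}\label{sec:flow}

We fix $a$ and $r$, and consider a sequence of schemes \eqref{eq:sgd} with steps $\alpha_j\to0$, batch parameters $n_j$ and iterates $u_j^{(t)}$. There are three regimes, each with its limiting loss $F$.
\begin{itemize}
\item \emph{Fixed batch:} $p\ge1$, $n_j=n<\infty$, and $F:=F_n$.
\item \emph{Growing batch:} $p>1$, the $n_j$ are integers tending to infinity, and $F:=F_\infty$.
\item \emph{Randomised batch:} Assumption~\ref{ass:moment} holds, $n_j=\infty$, and $F:=F_\infty$.
\end{itemize}

Let $\bar u_j$ be the piecewise affine curve with $\bar u_j(t\alpha_j)=u_j^{(t)}$. Curves are compared in the metric
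\[
d_c(\gamma,\gamma'):=\sum_{k\ge1}2^{-k}\min\Big(1,\max_{[0,k]}|\gamma-\gamma'|\Big).
\]
Let $\Nor_r(u)$ be the normal cone of $B_r$ at $u$, which is $\{0\}$ when $|u|<r$. For a compact $\K\subset B_r$, we denote by $\Sol_r(\K)$ the set of locally absolutely continuous curves $\gamma:\R_+\to B_r$ such that $\gamma(0)\in\K$ and
\begin{equation}\label{eq:flow}
\dot\gamma(s)\in-\partial_CF(\gamma(s))-\Nor_r(\gamma(s))\quad\text{for almost every }s.
\end{equation}
If $w\in\Nor_r(\gamma(s))$, then $s'\mapsto\langle w,\gamma(s')\rangle$ is maximal at $s$. Thus $\langle w,\dot\gamma(s)\rangle=0$ at every $s>0$ where $\gamma$ is differentiable. By Proposition~\ref{prop:path}, every solution therefore satisfies
\begin{equation}\label{eq:descent}
(F\circ\gamma)'=-|\dot\gamma|^2\quad\text{almost everywhere.}
\end{equation}

The mean of the sample gradient is only known on $\G$, which leads to the following requirement.

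\begin{condition}\label{cond:good}
Almost surely, all iterates belong to $\G$.
\end{condition}

\begin{prop}\label{prop:good}
Condition~\ref{cond:good} holds in each of the cases below, for finite or infinite $n$. The exceptional sets do not depend on $n$.
\begin{itemize}
\item[i)] $a>0$, $u^{(0)}$ has a density, and $r$ is infinite or lies outside a fixed Lebesgue-null set.
\item[ii)] $a=0$, $r=\infty$, $u^{(0)}$ has a density, each $T(\cdot,x)$ is $C^2$ on an open set of full measure, and $\alpha$ lies outside a fixed Lebesgue-null set.
\item[iii)] $p>1$ and each $T(\cdot,x)$ is $C^1$ with Jacobian $J(\cdot,x)$. In this case $\G=\R^{d_u}$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:proofs}. So is that of the next statement, a version of the differential inclusion method used by \citet{bianchi}. It allows a varying mean field and asks only for uniform integrability, since our gradients need not have a finite variance.

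\begin{prop}\label{prop:fluid}
Let $r<\infty$ and $\alpha_j\to0$. Consider the recursions $u^{(t+1)}=\pi_r(u^{(t)}-\alpha_j\psi_j(u^{(t)},\zeta_j^{(t+1)}))$, where $\psi_j$ is Borel and the $\zeta_j^{(t)}$ are independent copies of a variable $\zeta_j$. Suppose that the family $(\psi_j(u,\zeta_j))_{j,\,u\in B_r}$ is uniformly integrable, and that
\[
\sup_{u\in B_r}d\big(\E\psi_j(u,\zeta_j),\partial_CF(u)\big)\to0 .
\]
Then, for every non-empty compact $\K\subset B_r$, the set $\Sol_r(\K)$ is non-empty, and for every $\eta>0$,
\[
\sup_{u\in\K}\P_u\big(d_c(\bar u_j,\Sol_r(\K))>\eta\big)\to0 .
\]
Here $\P_u$ refers to the recursion started at $u$.
\end{prop}

To apply it, let $v(u)$ be the element of least norm of $\partial_CF(u)$, which is a locally bounded Borel function of $u$. Set
\begin{equation}\label{eq:psi}
\psi_j(u,(z,\varepsilon)):=\begin{cases}\varphi_{n_j}(u,z)-a\varepsilon&\text{if }u\in\G,\\ v(u)&\text{otherwise.}\end{cases}
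\end{equation}
This family is uniformly integrable on every ball, by Propositions~\ref{prop:basic} and~\ref{prop:unbiased}. For a fixed or randomised batch, its mean belongs to $\partial_CF(u)$. For a growing batch and $|u|<R$, its mean is within $\beta_{n_j}(R)$ of $\partial_CF(u)$, by Theorem~\ref{thm:bias}. Hence Proposition~\ref{prop:fluid} applies on every ball. Under Condition~\ref{cond:good}, the recursion driven by \eqref{eq:psi} coincides almost surely with \eqref{eq:sgd}.

\begin{theorem}\label{thm:flow}
Let Assumptions~\ref{ass:lip} and~\ref{ass:path} hold, and let $a\ge0$ and $r\in(0,\infty]$. In any of the three regimes, consider schemes which satisfy Condition~\ref{cond:good} and start in a compact set $\K\subset B_r$. Then, for every $\eta>0$,
\[
\lim_{j\to\infty}\P\big(d_c(\bar u_j,\Sol_r(\K))>\eta\big)=0 .
\]
\end{theorem}

\begin{proof}
Only $r=\infty$ remains to be treated. Since $F\ge0$, \eqref{eq:descent} and the Cauchy--Schwarz inequality show that solutions on any ball satisfy $|\gamma(s)-\gamma(0)|^2\le sF(\gamma(0))$. Choose an integer $m$ with $2^{-m}<\eta/2$, and a finite radius
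\[
r'>1+\max_{u\in\K}\Big(|u|+\sqrt{(m+1)F(u)}\Big).
\]
On $[0,m+1]$, every $\gamma\in\Sol_{r'}(\K)$ stays in $B_{r'-1}$, so it solves the unconstrained inclusion there. This piece extends to an element of $\Sol_\infty(\K)$: continue it one time unit after another, each time by a solution on a ball large enough for the boundary not to be reached.

With probability tending to one, the recursion driven by \eqref{eq:psi} and projected on $B_{r'}$ stays within $\min(\eta,1)/2$ of such a $\gamma$ on $[0,m+1]$. On this event it does not touch the boundary, so it agrees with the unprojected recursion on $[0,m]$ once $\alpha_j\le1$. Then $d_c(\bar u_j,\Sol_\infty(\K))\le\eta/2+2^{-m}<\eta$.
\end{proof}

\section{Long-Run Convergence to Exact Critical Points}\label{sec:long}

We keep the three regimes. For $r<\infty$, the generalised critical points of $F$ form the non-empty compact set
\[
\Crit_r(F):=\{u\in B_r:\ 0\in\partial_CF(u)+\Nor_r(u)\}.
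\]
For a growing or randomised batch, these are the critical points of $u\mapsto\SW_p^p(T_u\#\mu,\nu)$ on the ball. The following is our main result.

\begin{theorem}\label{thm:long}
Let Assumptions~\ref{ass:lip} and~\ref{ass:path} hold, and let $a\ge0$ and $r<\infty$. In any of the three regimes, consider schemes which satisfy Condition~\ref{cond:good}. Then, for every $\eta>0$,
\begin{equation}\label{eq:cesaro}
\lim_{j\to\infty}\ \limsup_{t\to\infty}\ \frac1t\sum_{i=0}^{t-1}\P\big(d(u_j^{(i)},\Crit_r(F))>\eta\big)=0 .
\end{equation}
If $a>0$ and the density of the noise is positive almost everywhere, as it is for Gaussian noise, then
\begin{equation}\label{eq:last}
\lim_{j\to\infty}\ \lim_{t\to\infty}\ \P\big(d(u_j^{(t)},\Crit_r(F))>\eta\big)=0 .
\end{equation}
\end{theorem}

\begin{proof}
Write $\Crit:=\Crit_r(F)$, and let $L_F>0$ be a Lipschitz constant of $F$ on a neighbourhood of $B_r$.

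\emph{Descent of the flow.} The function $e(u):=d(0,\partial_CF(u)+\Nor_r(u))$ is lower semi-continuous, because both maps have closed graphs and the first is bounded. Hence $e\ge e_0>0$ on the compact set $\{u\in B_r:d(u,\Crit)\ge\eta/4\}$. By \eqref{eq:flow} and \eqref{eq:descent}, every solution satisfies $e(\gamma)\le|\dot\gamma|\le L_F$ almost everywhere. A solution with $d(\gamma(0),\Crit)\ge\eta/2$ thus remains in that compact set for a time at least $\eta/(4L_F)$. With $\delta:=e_0^2\min(1,\eta/(4L_F))$, all solutions satisfy
\[
F(\gamma(s))\le F(\gamma(0))-\delta\,\mathbf 1\{d(\gamma(0),\Crit)\ge\eta/2\}\qquad\text{for }s\ge1 .
\]

\emph{Descent of the scheme.} Let $k_j:=\lceil1/\alpha_j\rceil$, so that $k_j\alpha_j\in[1,2]$ for large $j$. Apply Proposition~\ref{prop:fluid} to \eqref{eq:psi} with $\K=B_r$. Since $F$ is bounded and Lipschitz on $B_r$, there are numbers $\epsilon_j\to0$ such that this recursion satisfies
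\[
\E_uF(u_j^{(k_j)})\le F(u)-\delta\,\mathbf 1\{d(u,\Crit)>\eta\}+\epsilon_j\qquad\text{for all }u\in B_r .
\]
By the Markov property and Condition~\ref{cond:good}, for every $i$,
\[
\delta\,\P\big(d(u_j^{(i)},\Crit)>\eta\big)\le\E F(u_j^{(i)})-\E F(u_j^{(i+k_j)})+\epsilon_j .
\]
Summed over $i<t$, the right-hand side is at most $k_j\max_{B_r}F+t\epsilon_j$. This proves \eqref{eq:cesaro}.

\emph{The last iterate.} Fix $j$, and choose $\lambda$ such that $\P(|\varphi_{n_j}(u,z)|\le\lambda)\ge1/2$ for all $u\in B_r$. The overlap $\int\min(g,g')$ of two translates $g,g'$ of the density of $\alpha_ja\varepsilon$ is a positive continuous function of the two shifts. It is therefore at least some $\delta'>0$ for shifts in $B_{r+\alpha_j\lambda}$.

Run one step of \eqref{eq:sgd} from any two points of $B_r$, with independent batches. With probability at least $1/4$, both points lie in $B_{r+\alpha_j\lambda}$ before the noise is added. The two transition laws are thus at total variation distance at most $1-\delta'/4$. It follows that the kernel is a strict contraction in total variation, so the law of $u_j^{(t)}$ converges in total variation as $t\to\infty$. The inner limit in \eqref{eq:last} then exists and equals the one in \eqref{eq:cesaro}.
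\end{proof}

\begin{remark}
Some provisos made here are absent from Theorem~2 of \citet{tanguy}. We centre the noise, and we use its positive density to obtain ergodicity. For non-smooth networks or $p=1$, we also exclude a null set of radii. The reason is that the projected chain charges the sphere $\{|u|=r\}$, on which an almost-everywhere gradient may take incorrect values.
\end{remark}

\begin{remark}\label{rem:fixed}
For a fixed batch and $p>1$, Theorem~\ref{thm:bias} quantifies the error of the limit points. Every $u\in\Crit_r(F_n)$ satisfies $d(0,\partial_CF_\infty(u)+\Nor_r(u))\le\beta_n(R)$ for any $R>r$.
\end{remark}

For smooth networks, the usual descent argument \citep{ghadimi} combines with Theorem~\ref{thm:bias} into a finite-time bound, with neither noise nor projection.

\begin{theorem}\label{thm:rate}
Let $p>1$, $a=0$ and $r=\infty$, and let $\nu$ be supported in $\{|y|\le R_y\}$. Suppose that each $T(\cdot,x)$ is $C^1$, bounded by $R_T$ and $L$-Lipschitz, with an $L'$-Lipschitz Jacobian $J(\cdot,x)$. Then, for any initial point, any $\alpha>0$ and all integers $n,t\ge1$,
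\[
\frac1t\sum_{i=0}^{t-1}\E\,d\big(0,\partial_CF_\infty(u^{(i)})\big)^2\le C\Big(\frac1{\alpha t}+\alpha^\kappa+n^{-\kappa}\Big),
\]
where $C$ depends only on $p,R_T,R_y,L,L'$.
\end{theorem}

\begin{proof}
All constants below depend only on the listed quantities. The Jacobian is bounded and Lipschitz, hence $\kappa$-H\"older. By \eqref{eq:holder}, the gradients of the $f^\tau(\cdot,z)$ are uniformly bounded and uniformly $\kappa$-H\"older.

Let $g(u):=\E\varphi_n(u,z)$. Bound $f_n(u+h,z)$ by $f^\tau(u+h,z)$, where $\tau$ is the permutation used at $u$, and take expectations:
\[
F_n(u+h)\le F_n(u)+\langle g(u),h\rangle+C|h|^{1+\kappa}.
\]
Consequently $\E F_n(u^{(i+1)})\le\E F_n(u^{(i)})-\alpha\E|g(u^{(i)})|^2+C\alpha^{1+\kappa}$. Since $0\le F_n\le(R_T+R_y)^p$, the average of $\E|g(u^{(i)})|^2$ over $i<t$ is at most $C(1/(\alpha t)+\alpha^\kappa)$. By Proposition~\ref{prop:good}~iii) and Theorem~\ref{thm:bias}~ii), $d(0,\partial_CF_\infty(u))\le|g(u)|+Cn^{-\kappa/2}$, and the result follows.
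\end{proof}

\section{Optimality of the Rate and of the Range of Orders}\label{sec:sharp}

In this section $d_u=d_x=d_y=1$, so slicing has no effect. Placing the outputs and the data on an axis of $\R^{d_y}$ multiplies all losses by $\int|\theta_1|^p\dd\sigma$, so the examples exist in every output dimension. The variables $U,V$ are those of \eqref{eq:rep}.

\begin{prop}\label{prop:sharp}
For every $p\ge1$, there are compactly supported laws and a model affine in $u$ such that
\[
\liminf_{n\to\infty}\ n^{\min(1,p-1)/2}\,\beta_n(1)>0 .
\]
For $p\ge2$, one may also arrange that $\Crit_{1/2}(F_n)$ is a single point $u_n$, with $|F_\infty'(u_n)|\sim p2^{p-1}/\sqrt{\pi n}$.
\end{prop}

For $p\ge2$, fixed-batch SGD concentrates at $u_n$ by Theorem~\ref{thm:long}. It therefore does incur an error of the order given in Remark~\ref{rem:fixed}.

\begin{proof}
For $p\ge2$, let $\mu=\nu$ be uniform on $\{-1,1\}$ and $T(u,x):=(1+u)x$. If the two batches contain $K$ and $K'$ positive points, then exactly $|K-K'|$ matched pairs have opposite signs. For $|u|<1$, this gives
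\[
F_\infty(u)=|u|^p,\qquad F_n(u)=(1-m_n)|u|^p+m_n(2+u)^p,
\]
where $m_n:=\E|K-K'|/n\sim1/\sqrt{\pi n}$. Hence $(F_n-F_\infty)'(0)=p2^{p-1}m_n$. The function $F_n$ is strictly convex on $[-1/2,1/2]$, and its minimiser $u_n$ tends to $0$. For large $n$ it solves $(1-m_n)|u_n|^{p-1}=m_n(2+u_n)^{p-1}$, which gives the stated equivalent.

For $1\le p<2$, let $\mu=\nu$ be uniform on $[0,1]$ and $T(u,x):=x+u$. With $Z:=U-V$, \eqref{eq:rep} reads
\[
h_n(u):=(F_n-F_\infty)(u)=\E|u+Z|^p-|u|^p .
\]
We have $\E Z=0$ and $\E Z^2=\frac2n\sum_k\operatorname{Var}U_{(k)}=\frac1{3(n+1)}$. Moreover, $\E|Z|$ is the mean $L^1$ distance between two independent uniform empirical distribution functions. The central limit theorem and Fatou's lemma give $\liminf\sqrt n\,\E|Z|>0$. Thus $h_n(0)\ge(\E|Z|)^p\ge c_0n^{-p/2}$ for some $c_0>0$ and all large $n$.

By concavity of $s\mapsto s^{p/2}$, for $u>0$,
\[
h_n(u)\le\tfrac p2\,u^{p-2}\,\E(2uZ+Z^2)\le u^{p-2}/n .
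\]
Choose $\lambda$ with $\lambda^{p-2}\le c_0/2$. Between $0$ and $\lambda/\sqrt n$, the function $h_n$ drops by at least $c_0n^{-p/2}/2$. For large $n$, we conclude that $\beta_n(1)\ge\frac{c_0}{2\lambda}n^{-(p-1)/2}$.
\end{proof}

At $p=1$ the bias does not vanish, and it can change the dynamics. The example below adapts to the expected loss the two-block construction which \citet[Section~5]{le} gives for empirical losses.

\begin{prop}\label{prop:p1}
Let $p=1$, write $s^+:=\max(s,0)$, and take
\[
\mu=\tfrac34\mathrm{Unif}[0,1]+\tfrac14\delta_2,\qquad\nu=\tfrac34\mathrm{Unif}[0,1]+\tfrac14\delta_4,\qquad T(u,x)=x+(-u)^++(x-1)^+u^+ .
\]
Then $\partial_CF_\infty\subset[-\frac12,-\frac14]$ on $(-2,2)$, yet for large $n$ the loss $F_n$ has a local minimiser $u_n$, with $u_n\to0$. The growing-batch conclusion of Theorem~\ref{thm:flow} fails for this model.
\end{prop}

\begin{proof}
By \eqref{eq:quantile}, $F_\infty(u)=\frac12-\frac u2$ on $(-2,0]$ and $F_\infty(u)=\frac12-\frac u4$ on $[0,2)$.

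Let $Q_\mu,Q_\nu$ be the two quantile functions. On $(-\infty,0]$, the function $F_n(u)=\E|Q_\mu(U)-Q_\nu(V)-u|$ is convex. Almost surely $Q_\mu(U)\ne Q_\nu(V)$, so its left derivative at $0$ is $-\E\operatorname{sign}(Q_\mu(U)-Q_\nu(V))$. On the event $\min(U,V)\le3/4$, this sign is that of $U-V$, and it contributes zero by symmetry. On the complement it is $-1$. The left derivative is therefore $\P(\min(U,V)>3/4)>0$.

By convexity, $\partial_CF_n\subset(0,\infty)$ on some interval $(-s_n,0)$. Any minimiser $u_n$ of $F_n$ on $[-1,0]$ is thus negative. It tends to $0$, because $|F_n-F_\infty|\le2\omega_n$ by \eqref{eq:rep}, and so it is a local minimiser for large $n$.

Now take $r=\infty$, $a>0$ and an initial density on $\K=[-1,-1/2]$. No flow of $F_n$ started in $\K$ can cross $(-s_n,0)$, whereas every flow of $F_\infty$ started in $\K$ reaches $1$ by time $8$. The two solution sets are at $d_c$-distance at least $2^{-8}$. By the fixed-batch case of Theorem~\ref{thm:flow}, we can choose $\alpha_n\le1/n$ so that the trajectory is within $2^{-10}$ of the first set with probability at least $1-1/n$. It is then at distance more than $2^{-9}$ from the second.
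\end{proof}

\section{Conclusion and Outlook}

For $p>1$, sorting turns the effect of minibatching into a perturbation of the data quantiles alone. This is why the bias is small in Lipschitz norm whatever the kinks of the network. As a result, SGD follows the flow of the exact Sliced Wasserstein loss and settles near its critical points, for continuous and discrete laws alike.

Several questions remain. For non-smooth networks our bounds are quantitative in the batch size but not in the step. We have no variance bound for $\varphi_\infty$, and we make no claim about its practical efficiency. For $p=1$, Proposition~\ref{prop:p1} rules out the approximation of the exact flow, but it does not decide whether the noised scheme approaches $\Crit_r(F_\infty)$ in the long run.

\appendix

\section{Postponed Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
i) Before projection, each new point has a density. Its projection therefore has a law which is absolutely continuous with respect to the sum of the Lebesgue measure and the surface measure of $\{|u|=r\}$. The complement of $\G$ is Lebesgue-null. By integration in polar coordinates, it is also null for that surface measure, for almost every $r$.

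ii) We adapt Proposition~4 of \citet{bianchi}. Fix $n$ and $z$. Let the label $\iota(u,z)$ record the matchings used in $\varphi_n(u,z)$ and the residuals which vanish at $u$. It takes finitely many values. Let $\Psi_\iota$ be the vector field obtained from the formula for $\varphi_n$ by freezing these matchings, deleting the terms of the recorded residuals, and replacing $J$ with the true Jacobian.

For almost every $u$, we have $\varphi_n(u,z)=\Psi_{\iota(u,z)}(u)$, and this field is $C^1$ near $u$, since $c$ is smooth away from $0$. Its Jacobian $\Gamma(u,z)$ at $u$ is a measurable function of $(u,z)$, as it is explicit in $T$ and its first two derivatives.

The determinant of $\mathrm{Id}-\alpha\Gamma(u,z)$ vanishes for at most $d_u$ values of $\alpha$. By Fubini's theorem, for $\alpha$ outside a null set, it is non-zero for almost every $(u,z)$. We take the union of these null sets over $n$.

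For any other $\alpha$ and almost every $z$, the inverse function theorem covers almost all of $\R^{d_u}$ by countably many sets, on each of which $u\mapsto u-\alpha\varphi_n(u,z)$ agrees with a $C^1$ diffeomorphism. Preimages of null sets under this map are therefore null. By induction, every iterate has a density, and so lies in $\G$ almost surely.

iii) Fix $u$ and $\xi$. For the permutation $\tau$ used at $u$, the function $f^\tau(\cdot,z)$ is $C^1$, lies above $f_n(\cdot,z)$, and equals it at $u$. Hence
\[
\liminf_{s\downarrow0}\frac{f_n(u,z)-f_n(u-s\xi,z)}s\ge\langle\varphi_n(u,z),\xi\rangle .
\]
Fatou's lemma and Proposition~\ref{prop:basic} give $F_n^\circ(u;\xi)\ge\langle\E\varphi_n(u,z),\xi\rangle$. As $\xi$ and $n$ are arbitrary, $u\in\G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fluid}]
Take any subsequence and any starting points in $\K$, and realise all recursions on one probability space. It suffices to find a further subsequence along which, almost surely, $(\bar u_j)$ is relatively compact for $d_c$ and has all its limit points in $\Sol_r(\K)$.

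\emph{Averaging the noise.} Let $\psi^{(t)}$ be the value of $\psi_j$ used at step $t$, and let $\E_t$ denote conditional expectation given the earlier steps. Put
\[
\Lambda:=\sup_{j,u}\E|\psi_j(u,\zeta_j)|,\qquad\chi(\lambda):=\sup_{j,u}\E\big[|\psi_j(u,\zeta_j)|\,\mathbf 1_{|\psi_j(u,\zeta_j)|>\lambda}\big].
\]
We split $\psi^{(t)}$ according to whether its norm exceeds $\lambda$, and apply Doob's $L^2$ inequality to the bounded part. For every integer $m$,
\[
\E\max_{k\le m/\alpha_j}\Big|\alpha_j\sum_{t<k}\big(\psi^{(t)}-\E_t\psi^{(t)}\big)\Big|\le2\lambda\sqrt{m\alpha_j}+2m\chi(\lambda).
\]
The same bound holds with $|\psi^{(t)}|$ in place of $\psi^{(t)}$. Since $\chi(\lambda)\to0$ as $\lambda\to\infty$, both maxima tend to zero in $L^1$. Along a subsequence, they do so almost surely for every $m$. We fix such an outcome.

\emph{Compactness.} Locally uniformly in $s<s'$, we now have
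\begin{equation}\label{eq:var}
\alpha_j\sum_{s\le t\alpha_j<s'}|\psi^{(t)}|\le\Lambda(s'-s)+o(1).
\end{equation}
Let $\rho^{(t)}:=u^{(t)}-\alpha_j\psi^{(t)}-u^{(t+1)}$, which belongs to $\Nor_r(u^{(t+1)})$. Both $|\rho^{(t)}|$ and $|u^{(t+1)}-u^{(t)}|$ are at most $\alpha_j|\psi^{(t)}|$.

By \eqref{eq:var} and the Arzel\`a--Ascoli theorem, any subsequence has a further one along which $\bar u_j$ and the interpolated partial sums of the $\rho^{(t)}$ converge locally uniformly. Their limits $\gamma$ and $\varrho$ are $\Lambda$-Lipschitz, and $\gamma(0)\in\K$. We may also assume that the bounded step functions equal to $\E_t\psi^{(t)}$ on $[t\alpha_j,(t+1)\alpha_j)$ converge weakly in $L^2_{\mathrm{loc}}$ to some $v$. Then
\[
\gamma(s)=\gamma(0)-\int_0^sv-\varrho(s).
\]

\emph{Identification of the limit.} For each $\xi$, the hypothesis on the mean gives $\langle\E_t\psi^{(t)},\xi\rangle\le F^\circ(u^{(t)};\xi)+o(1)$, uniformly in $t$. Integrate over an arbitrary bounded interval, and use Fatou's lemma with the upper semi-continuity of $F^\circ$. This shows that $\langle v(s),\xi\rangle\le F^\circ(\gamma(s);\xi)$ for almost every $s$. Taking $\xi$ in a countable dense set, we get $v(s)\in\partial_CF(\gamma(s))$ almost everywhere.

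For $y\in B_r$ we have $\langle\rho^{(t)},y-u^{(t+1)}\rangle\le0$. Summing over $s\le t\alpha_j<s'$ and using \eqref{eq:var}, we obtain in the limit
\[
\langle\varrho(s')-\varrho(s),\,y-\gamma(s)\rangle\le\Lambda^2(s'-s)^2 .
\]
Thus $\dot\varrho(s)\in\Nor_r(\gamma(s))$ wherever $\varrho$ is differentiable, and $\gamma\in\Sol_r(\K)$.
\end{proof}

\section{Networks Covered by the Assumptions}\label{app:nn}

Consider the architecture of \citet{tanguy}, without its cut-off factors:
\[
h_0=x,\qquad h_k=a_k\Big(\sum_{i<k}W_{k,i}(u)h_i+w_k(u)\Big)\quad(1\le k\le m),\qquad T=h_m .
\]
The matrices $W_{k,i}(u)$ and vectors $w_k(u)$ are linear in $u$. Suppose that the entry-wise activations $a_k$ are globally Lipschitz and path differentiable. Any mixture of ReLU, leaky ReLU, sigmoid, tanh and softplus qualifies.

Assumption~\ref{ass:path} holds by composition. For $u,u'\in B(0,R)$, write
\[
W(u)h(u)-W(u')h(u')=W(u-u')h(u)+W(u')\big(h(u)-h(u')\big).
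\]
An induction on $k$ then shows that the supremum norm and the Lipschitz constant of $h_k(\cdot,x)$ on $B(0,R)$ are both at most $C_R(1+|x|)$. Hence Assumption~\ref{ass:lip} holds whenever $\mu$ and $\nu$ have finite $p$-th moments. This includes Gaussian inputs.

The activations listed above are also analytic outside a finite set of breakpoints. On a connected open set where a pre-activation is analytic in $u$, it is either constant or meets the breakpoints on a relatively closed null set. By induction, $T(\cdot,x)$ is analytic on an open set of full measure, as required in Proposition~\ref{prop:good}~ii).

\end{document}
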